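# Neuron Matching Can Turn Linear Speedup into Linear Slowdown: Tight Worst-Case Rates for Decentralized Merging-and-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Iterative Merging-And-Training (DIMAT) matches the neurons of neighboring models before averaging them. With $N$ agents and $K$ iterations, it was reported to converge at rate $O(1/\sqrt{NK})$ and to have a larger spectral gap than plain averaging. We determine the worst-case rate of its SGD version for one permutable layer of width $m\ge64$, exact Euclidean matching, a shared smooth objective, bounded-variance noise, and the best constant step size. On every ring, and on every complete graph with odd $N\ge3$, the rate is $\Theta(m\sqrt{N/K})$ for sufficiently large $K$. The number of iterations needed therefore *grows* linearly with the number of agents. In the lower bound, all agents start at the same global minimizer. One rare gradient sample at one agent makes the matchings inconsistent around cycles, and merging then shrinks every model in the network. On the same graphs, the worst-case contraction gap of a merge is $\Theta(1/(N^2m^2))$ for the ring and $\Theta(1/(Nm^2))$ for the complete graph.

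## 1. Introduction

A main attraction of decentralized SGD is linear speedup: at high accuracy, $N$ agents need $N$ times fewer iterations than one [2, 3]. Saadati et al. [1] proposed DIMAT, which replaces plain averaging by averaging modulo neuron permutations. Their analysis asserts that the speedup survives under smoothness and bounded variance, and that matching improves the network-dependent terms.

We ask what the best guarantee for this algorithm is. We use the two topologies of their experiments, the ring and the complete graph. Table 1 gives the answer.

| Method | Leading term |
|---|---|
| SGD on one agent [4] | $O(1/\sqrt K)$ |
| Decentralized SGD with plain averaging [2, 3] | $O(1/\sqrt{NK})$ |
| DIMAT-SGD, as stated in [1] | $O(1/\sqrt{NK})$ |
| **DIMAT-SGD, this work** | $\Theta(m\sqrt{N/K})$ |

*Table 1. Worst-case mean squared gradient under bounded variance, for large $K$ and a tuned constant step size. The last row is for a shared objective and one layer of width $m\ge64$, on rings and odd complete graphs.*

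To see the mechanism, place $m$ neurons on a regular polygon. If noise rotates one agent's polygon by half a notch, its neighbors can disagree about which way it turned. The disagreement persists, and averaging pulls every polygon toward its center. A perturbation of relative size $1/m$ at one agent thus causes a change of constant relative size at all $N$ agents. This amplifies the noise variance by $Nm^2$.

Our contributions are the following.

- We prove an error floor of order $Nm^2\alpha L\sigma^2$ for small step sizes $\alpha$, where $L$ is the smoothness constant and $\sigma^2$ the variance bound. It holds on rings and odd complete graphs with $m\ge64$, for every local model and every aligned or unaligned average.
- We prove matching upper bounds for a shared objective. Matchings may change at every step and need not be consistent around cycles.
- We determine the worst-case contraction of a merge on these graphs. On odd complete graphs, where plain averaging reaches consensus in one round, matching can need order $Nm^2$ rounds to halve the disagreement.

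## 2. Related Work

**Decentralized Learning:** Linear speedup for plain averaging is established in [2, 3], and recent work sharpens the dependence on topology [5]. Zhang et al. [6] show that decentralized Muon can lose linear speedup because of a nonlinear local step. Here the local step is ordinary SGD, and more agents make the worst-case rate strictly worse. As in the SGD lower bounds of Drori and Shamir [7], our hard instance depends on the step size and horizon.

**Model Merging:** Matching before averaging appears in FedMA [8] and Git Re-Basin [9]. Crisostomi et al. [10] address the cycle inconsistency of pairwise matchings. Gong and Xu [11] study diagnostics for it and experiment with planted inconsistencies. To our knowledge, its cost in the convergence rate of training has not been determined.

**Nonlinear Consensus:** Models modulo permutations are point clouds under the Wasserstein metric. Consensus results in that space cover measures on the line [12] and asynchronous pairwise updates [13]. Our construction borrows the idea of a twisted state from coupled oscillators [14], and the view of edge permutations as a graph covering is standard [15]. The new steps are to create a twist from consensus with one unbiased sample, and to show that no bounded-variance noise does asymptotically more damage.

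## 3. Methodology

### 3.1 Preliminaries: Neuron Matching

A model is $x=(w,u)$. Here $w=(w_1,\dots,w_m)$ lists neurons in $\mathbb R^p$, with $p\ge2$, and $u\in\mathbb R$ is an unpermuted parameter such as an output bias. A *relabeling* $P$ permutes the neurons and fixes $u$. Put
$$d(x,y)=\min_P\|x-Py\|,$$
and call a minimizer an *optimal matching*. This is weight matching for one layer. It equals the activation matching of [1, 9] for linear activations on whitened inputs. Remark 1 covers ReLU activations.

### 3.2 Problem Formulation

Agent $i$ samples losses $F^i(x;\xi)$ with mean $f(x)$ and holds the model $x_k^i$ at step $k$. We measure
$$G_K=\frac1{NK}\sum_{k=1}^K\sum_{i=1}^N\mathbb E\|\nabla f(x_k^i)\|^2 .$$
For a mixing matrix $\Pi=(\pi_{ij})$, the disagreement of $X=(x^1,\dots,x^N)$ is
$$\mathcal E(X)=\tfrac12\sum_{i,j}\pi_{ij}\,d(x^i,x^j)^2 .$$

### 3.3 Algorithmic Framework

As in the analysis of [1], DIMAT-SGD merges at every step:
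$$x_{k+1}^i=\sum_j\pi_{ij}P_k^{ij}x_k^j-\alpha\nabla F^i(x_k^i;\xi_k^i).\tag{1}$$
Here $P_k^{ij}$ optimally matches $x_k^j$ to $x_k^i$. Ties are broken arbitrarily before sampling, subject to $P_k^{ii}=I$ and $P_k^{ji}=(P_k^{ij})^{-1}$. The *merge matrix* $A_k=[\pi_{ij}P_k^{ij}]_{i,j}$ is therefore symmetric and stochastic.

## 4. Main Results

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Proofs are in the Supplementary Material.

### 4.1 Assumptions

**Assumption 1.**

- **Symmetry.** Every $F^i(\cdot;\xi)$ is differentiable and invariant under relabeling, and $\mathbb EF^i=f$.
- **Smoothness.** $\nabla f$ is $L$-Lipschitz.
- **Bounded variance.** Samples are independent, $\mathbb E\nabla F^i=\nabla f$, and $\mathbb E\|\nabla F^i(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
- **Initialization.** All agents start at one point $x_1$, with $f(x_1)-\inf f\le\Delta$.

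This is a subclass of the problems in [1, Assumption 1], with no gradient diversity.

**Assumption 2.** We have $N\ge3$, and $\Pi$ is either the ring with weights $1/3$ or the complete graph with weights $1/N$, self-weights included. We set
$$\Gamma=N^2m^2\ \text{ on the ring},\qquad \Gamma=19Nm^2\ \text{ on the complete graph}.$$

### 4.2 Convergence Analysis

**Theorem 1 (lower bound).** *Let Assumption 2 hold with $m\ge64$, and with $N$ odd if the graph is complete. Let $L,\sigma,\alpha>0$ and $K\ge C\max\{\Gamma,1/(\alpha L)\}$. Some instance satisfying Assumption 1, started at a global minimizer, has*
$$\mathbb E\|\nabla f(\hat x_k)\|^2\ge c\,Nm^2\sigma^2\min\{\alpha L,1/\Gamma\}\qquad\text{for all }K/2\le k\le K.$$
*This holds for every tie-breaking rule and every convex combination $\hat x_k$ of relabelings of $x_k^1,\dots,x_k^N$.*

**Remark 1.** The loss is constructed for the proof, and its noise has rare large values, as bounded variance permits. We make no claim about light-tailed noise.

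Theorem 1 also holds for ReLU activation matching in expectation over standard Gaussian inputs. Two neurons at angle $\phi$ then have correlation proportional to their norms times $\sin\phi+(\pi-\phi)\cos\phi$ [16]. This is continuous and strictly decreasing in $\phi$, which is all the proof needs.

**Theorem 2 (upper bounds).** *Let Assumptions 1 and 2 hold, with $\sigma>0$.*

*(a) If $\alpha L\le1/(4\Gamma)$, then for all $K\geq1$,*
$$G_K\le\frac{2\Delta}{\alpha K}+33\,\Gamma\alpha L\sigma^2 .$$

*(b) On the ring there are $\epsilon_0,K_0>0$, depending only on $N$ and $m$, such that for $\alpha L\le\epsilon_0$ and $K\ge K_0$,*
$$G_K\le\frac{4\Delta}{\alpha K}+C\,Nm^2\alpha L\sigma^2 .$$

**Corollary 1 (tight rate).** *Take a graph and width as in Theorem 1, and fix $L,\sigma,\Delta>0$. For all sufficiently large $K$,*
$$c\,m\sigma\sqrt{\frac{NL\Delta}{K}}\ \le\ \inf_{\alpha>0}\ \sup G_K\ \le\ C\,m\sigma\sqrt{\frac{NL\Delta}{K}},$$
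*where the supremum is over instances satisfying Assumption 1.*

**Theorem 3 (contraction of a merge).** *Under Assumption 2, every state $X$ and its merge matrix $A$ satisfy $\mathcal E(AX)\le(1-1/\Gamma)\mathcal E(X)$. For a graph and width as in Theorem 1, there is a state with $\mathcal E>0$ from which every successive merge multiplies $\mathcal E$ by at least $1-C/\Gamma$.*

**Remark 2.** Assumption 3 of [1] requires the eigenvalue $1$ of the merge matrix to be simple. This never holds here, because $A_k$ fixes the indicator vectors of both the $w$-coordinates and the $u$-coordinates.

If that assumption is read as a bound on the eigenvalues other than $1$, it holds with some $\rho'<1$ depending on $N$ and $m$. Theorem 2 of [1] would then bound the error of the averaged model on our instance by $\alpha L\sigma^2/N+O(\alpha^2)$. Theorem 1 contradicts this once $Nm$ is large and $\alpha$ is small. The step that fails in their proof is that merging preserves the network average.

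## 5. Conclusions

For one layer of width at least 64, a shared objective, and bounded variance, constant-step DIMAT-SGD has worst-case rate $\Theta(m\sqrt{N/K})$ on rings and odd complete graphs. At high accuracy, it can need order $N^2m^2$ times as many iterations as plain averaging is guaranteed to need. This does not contradict the experiments in [1]. It shows that any explanation of them needs stronger assumptions.

We leave open the lower bound for even complete graphs, other topologies, several coupled layers, and varying step sizes. Our thresholds in Theorem 2(b) are also very large and could likely be reduced.

# Supplementary Material

## A. Additional Analysis

### A.1 A Twisted Trajectory

Take a graph and width as in Theorem 1. Identify a plane in $\mathbb R^p$ with $\mathbb C$, and put
$$\beta=\pi/m<0.05,\qquad \zeta=e^{\mathrm i\beta},\qquad R=\alpha\sigma\sqrt{NK}/\beta,\qquad w(z)=\frac R{\sqrt m}\,(z\zeta^{2a})_{a=1}^m .$$
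Then $\|w(z)-w(z')\|=R|z-z'|$, and $w(\zeta^2z)$ is a cyclic relabeling of $w(z)$.

If $z,z'\ne0$ and $|\arg(z'/z)|<\beta$, the identity is the unique optimal matching of $w(z')$ to $w(z)$. Indeed, it gives each neuron its unique partner of smallest angle.

**The objective.** Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,0.9]$ and to $0$ on $[0.95,\infty)$. Let
$$f(w,u)=\mu R^2\,\chi(\|w\|/R)\,\bigl(1+\sin(u/R)\bigr).$$
For an absolute constant $C_0\ge1$, we have $\|\nabla f\|\le C_0\mu R$ and $\|\nabla^2f\|\le C_0\mu$. Choose
$$\mu=C_0^{-1}\min\{L,\ 1/(100\alpha\Gamma)\}.$$
Then $f$ is invariant and $L$-smooth. Every point with $\|w\|=R$ is a global minimizer, and $-\nabla_wf$ is always a nonnegative multiple of $w$.

**The reference trajectory.** Call one agent $0$, and split its other neighbors into equal halves $S_+$ and $S_-$. Write its model as $(w(\zeta z^0),u^0)$ and the other models as $(w(z^j),u^j)$. Start at time $t=0$ with all $z^j=1$ and $u^j=0$.

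Run (1) without noise and with *frozen* matchings. These are identities, except that agents in $S_-$ see agent $0$ as $w(\bar\zeta z^0)$, with the inverse relabeling in the reverse direction. Then
$$z_{t+1}^j=(Mz_t)^j+c_t^jz_t^j,\qquad c_t^j\ge0,\qquad |c_t^jz_t^j|\le C_0\alpha\mu .\tag{2}$$
The Hermitian matrix $M$ agrees with $\Pi$, except that $M_{j0}=\overline{M_{0j}}=\pi_{j0}\zeta^{\pm1}$ for $j\in S_\pm$. The frozen matchings are uniquely optimal whenever
$$|\arg(M_{jl}z^l/z^j)|<\beta\quad\text{on every edge }jl.\tag{3}$$

**Lemma 1.** *The matrix $M$ has an eigenvector $v$ satisfying (3), with eigenvalue $\lambda$, such that*
$$1/\Gamma\le1-\lambda\le\min\{C/\Gamma,\,0.001\},\qquad |v^j-1|\le\beta,\qquad 0.998\le\operatorname{Re}v^j\le|v^j|\le1.002 .$$

*Proof.* On the ring, number the agents so that $S_+=\{1\}$ and $S_-=\{N-1\}$. Take $v^0=1$ and $v^j=e^{\mathrm i\beta(1-2j/N)}$ for $1\le j<N$. Every angle in (3) equals $2\beta/N$, and $1-\lambda=\frac43\sin^2(\beta/N)$.

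On the complete graph, take $v^0=1$ and $v^j=a\pm\mathrm ib$ on $S_\pm$, where
$$\lambda=1-\frac\delta N,\qquad a=\frac{\cos\beta}{1-\delta},\qquad b=\frac{\sin\beta}{N-\delta}.$$
The eigenvector equations on $S_\pm$ hold identically. With $s=\sin^2\beta$, the equation at agent $0$ is
$$\frac{1-s}{1-\delta}+\frac s{N-\delta}+\frac\delta{N-1}=1 .$$
The left side exceeds $1$ at $\delta=s$. At $\delta=s/4$, it is at most $1-\frac{3s}4+\frac s2+\frac s8<1$. So there is a root $\delta\in(s/4,s)$, for which $\cos\beta\le a\le1/\cos\beta$ and $0<b\le\beta/2$.

For $j\in S_+$, the number $N\lambda v^j=(N-1)a+\zeta$ has argument in $(0,\beta/2)$, since $(N-1)a>1$. This gives (3).

For both graphs, the remaining bounds follow from $\beta\le\pi/64$ and $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. ∎

**Lemma 2.** *Let $\tau=\lceil1/(5(1-\lambda))\rceil$, so that $\tau\le\Gamma$. The reference trajectory satisfies (3) for $1\le t\le\tau$, and $|z_\tau^j|<0.89$ for all $j$.*

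*Proof.* The matrix $M$ is nonexpansive in the maximum norm, and $C_0\alpha\mu\tau\le0.01$. Hence (2) gives $\|z_t-\lambda^tv\|_\infty\le\beta+0.01\le0.06$ for $t\le\tau$. Also $0.799\le\lambda^\tau\le e^{-1/5}<0.82$. Therefore $|z_\tau^j|<0.89$, and
$$0.73\le\operatorname{Re}z_t^j\le|z_t^j|\le1.07\qquad(t\le\tau).\tag{4}$$

*Complete graph.* By symmetry, $z_t^0=y_t$ is real, and $z_t^j$ equals a common value $h_t$ on $S_+$ and $\bar h_t$ on $S_-$. We have
$$h_{t+1}=\frac{(N-1)\operatorname{Re}h_t+\zeta y_t}{N}+c_th_t,\qquad c_t\ge0,\qquad h_0=1 .$$
By (4), $0<y_t<(N-1)\operatorname{Re}h_t$, so the fraction has argument in $(0,\beta/2)$. By induction, so does $h_t$ for $t\ge1$. The angles in (3) are $0$, $2\arg h_t$ and $\beta-\arg h_t$, all below $\beta$.

*Ring.* Extend the models of agents $0,\dots,N-1$ to a sequence $(\tilde x^n)_{n\in\mathbb Z}$ by $\tilde x^{n+N}=P\tilde x^n$, where $Pw(z)=w(\zeta^{-2}z)$. Since $\nabla f(Px)=P\nabla f(x)$, the update is
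$$\tilde x^n\leftarrow\tfrac13(\tilde x^{n-1}+\tilde x^n+\tilde x^{n+1})-\alpha\nabla f(\tilde x^n).$$
Let $D_t=\max_n\|\tilde x_t^{n+1}-\tilde x_t^n\|/R$. Initially the gradients vanish, and only two increments per period are nonzero, each of norm at most $\beta R$. As $N\ge3$, this gives $D_1\le2\beta/3$.

Smoothness gives $D_{t+1}\le(1+C_0\alpha\mu)D_t$. Thus, for $1\le t\le\tau$,
$$D_t\le\tfrac23e^{0.01}\beta<0.73\sin\beta .$$
Together with (4), this proves (3). ∎

### A.2 Proof of Theorem 1

We now design noise that starts the reference trajectory without relying on ties.

**Prescribing sample gradients.** Let $r$ be a model with distinct neurons. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, has arbitrarily small support, and satisfies $-1\le t\varphi'(t)\le0$. A slowly decreasing function of $\log t$ will do. Define
$$h_{r,V}(x)=\sum_P\langle V,Px-r\rangle\,\varphi(\|Px-r\|).$$
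This function is smooth, invariant and linear in $V$. If the support is small, the summands have disjoint supports and $\nabla h_{r,V}(r)=V$.

Up to relabeling, the gradient of a summand is a symmetric matrix applied to $V$. Its eigenvalues are $\varphi(t)$ and $\varphi(t)+t\varphi'(t)$. Hence $\|\nabla h_{r,V}\|\le\|V\|$ everywhere.

**The noise.** Number the agents $1,\dots,N$. Let $q=1/(4NK)$, and let $\eta>0$ be small. Set
$$r_j=(w(e^{\mathrm i\eta j}),0)\quad(0\le j\le N),\qquad \bar r_j=\sum_l\pi_{jl}r_l\quad(1\le j\le N).$$
All agents start at $r_0$. Choose a half-integer $b_j$ such that exactly half of agent $j$'s other neighbors have index above $b_j$. This is possible because their number is even.

Agent $j$ draws one of three outcomes:

| Outcome | Probability | $V_j^0$ | $V_j$ |
|---|---|---|---|
| hold | $1-2q$ | $r_j-r_0$ | $r_j-\bar r_j$ |
| jump | $q$ | $0$ | $(w(\zeta e^{\mathrm i\eta b_j}),0)-\bar r_j$ |
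| balance | $q$ | chosen so that $\mathbb EV_j^0=0$ | chosen so that $\mathbb EV_j=0$ |

Its sample loss is
$$F^j=f-\alpha^{-1}\bigl(h_{r_0,V_j^0}+h_{r_j,V_j}\bigr).$$
We take the two supports disjoint from each other and from $\{\|w\|\le0.9R\}$.

Then $\mathbb EF^j=f$. At every point, the gradient variance is at most $\alpha^{-2}\max\{\mathbb E\|V_j^0\|^2,\mathbb E\|V_j\|^2\}$. As $\eta\to0$, this tends to
$$2qR^2|\zeta-1|^2/\alpha^2\le\sigma^2/2 .$$
So Assumption 1 holds for small $\eta$.

**One jump.** For $2\le s\le K$, let $\Omega_{j,s}$ be the event that agent $j$ jumps at step $s$ and all other draws in steps $1,\dots,K$ are holds. These events are disjoint, and each has probability $q(1-2q)^{NK-1}\ge q/2$.

On $\Omega_{j,s}$, every agent $l$ is at $r_l$ at times $2,\dots,s$. At time $s+1$, agent $j$ is at $(w(\zeta e^{\mathrm i\eta b_j}),0)$ and the others have not moved. The optimal matchings at this time are unique. They are the frozen matchings, with $j$ as agent $0$ and with $S_+$ the neighbors of index above $b_j$.

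As $\eta\to0$, this state tends to the initial reference state, and the hold noise tends to zero uniformly in $x$. A uniquely optimal matching stays optimal under small perturbations. By Lemma 2 and induction, the state at time $s+1+t\le K$ tends to the reference state at time $t$, for each $t\le\tau$.

There are finitely many pairs $(j,s)$, and $|\partial_uf|\le\mu R$. So one choice of $\eta$ ensures that, whenever $s+1+\tau\le K$, all models at that time satisfy
$$\|w\|\le0.9R,\qquad |u|\le(\alpha\mu\tau+0.04)R .$$

The set $\{\|w\|\le0.9R\}$ is convex and invariant under relabeling. On it the noise and $\nabla_wf$ vanish, so the models stay there whatever the later matchings are. For $\tau\le t\le1/(\alpha\mu)$, they also satisfy $|u|\le1.04R$. Both bounds pass to $\hat x_{s+1+t}$, and therefore
$$\|\nabla f(\hat x_{s+1+t})\|\ge\mu R\cos(1.04)\ge\mu R/2 .$$

**Counting.** The hypothesis on $K$ gives $K\ge4/(\alpha\mu)$, and $1/(\alpha\mu)\ge100\tau$. Fix $k\in[K/2,K]$. At least $1/(2\alpha\mu)$ values $s\ge2$ satisfy $\tau\le k-1-s\le1/(\alpha\mu)$. Summing over these and over $j$ gives
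$$\mathbb E\|\nabla f(\hat x_k)\|^2\ge\frac1{2\alpha\mu}\cdot\frac{Nq}2\cdot\frac{\mu^2R^2}4=\frac{\alpha\mu\,Nm^2\sigma^2}{64\pi^2}.$$
The definition of $\mu$ completes the proof. ∎

### A.3 Proof of Theorem 3

For the second claim, take the state given by the eigenvector of Lemma 1, with $u=0$. Each merge multiplies the state by $\lambda$, and hence multiplies $\mathcal E$ by $\lambda^2\ge1-C/\Gamma$.

For the first claim, write $\mathcal E=\mathcal E(X)$ and $B=I-A$. Then $0\preceq B\preceq2(1-\pi_{11})I$. For every $Y$,
$$\|Y\|_B^2:=\langle Y,BY\rangle=\tfrac12\sum_{i,j}\pi_{ij}\|y^i-P^{ij}y^j\|^2\ge\mathcal E(Y),\tag{5}$$
with equality at $Y=X$. It therefore suffices to prove
$$\|AX\|_B^2\le(1-1/\Gamma)\,\mathcal E.\tag{6}$$

*Ring.* The matchings split the scalar coordinates into cycles of length at most $Nm$. So each nonzero eigenvalue $b$ of $B$ lies in $[\frac43\sin^2\frac\pi{Nm},\frac43]\subset[\frac1\Gamma,\frac43]$. Hence $(1-b)^2\le1-1/\Gamma$, which gives (6).

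*Complete graph.* Here we use optimality to show that $X$ is close to $\ker B$. Some agent $i_0$ has $\sum_jd(x^{i_0},x^j)^2\le2\mathcal E$. Relabel all models to match its model optimally, and call its neurons $z_1,\dots,z_m$. For a set $O$ of labels, put
$$\delta(O)=\sum_{a\in O}\sum_l\|w_a^l-z_a\|^2 .$$

Let $O$ be a cycle of the permutation $\psi$ that matches agents $i\ne j$. Replacing $\psi$ by the identity on $O$ cannot lower the cost. Therefore
$$\sum_{a\in O}\|w_a^i-w^j_{\psi(a)}\|^2\le\sum_{a\in O}\|w_a^i-w_a^j\|^2\le2\delta(O).$$
The triangle inequality gives $\sum_{a\in O}\|z_a-z_{\psi(a)}\|^2\le8\delta(O)$. A closed polygon has diameter at most half its perimeter, so
$$\operatorname{diam}\{z_a:a\in O\}\le\sqrt{2|O|\,\delta(O)} .$$

Call two labels equivalent if a chain of intersecting cycles joins them, allowing cycles from any pairs of agents. In a shortest chain, each label lies in at most two cycles. By Cauchy–Schwarz, equivalent labels satisfy
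$$\|z_a-z_{a'}\|\le\sqrt{2\cdot2m\cdot4\mathcal E}=4\sqrt{m\mathcal E}.$$

Form $Z$ by replacing every neuron with label $a$ by $z_{a^*}$, where $a^*$ represents the class of $a$, and every $u^i$ by $u^{i_0}$. Then $BZ=0$, and
$$\|X-Z\|\le\sqrt{2\mathcal E}+4m\sqrt{N\mathcal E}\le6m\sqrt{N\mathcal E}.$$

Let $X_b$ be the component of $X$ in the $b$-eigenspace of $B$. Since $b\le2-2/N$, we have $\frac1{2-b}\le\frac12+\frac{Nb}4$. Thus
$$\sum_{b>0}\frac{\|X_b\|^2}{2-b}\le18Nm^2\mathcal E+\frac N4\mathcal E\le\Gamma\mathcal E .$$
Applying Cauchy–Schwarz to $\mathcal E=\sum_bb\|X_b\|^2$ yields
$$\mathcal E^2\le\Gamma\mathcal E\sum_bb^2(2-b)\|X_b\|^2=\Gamma\mathcal E\,\bigl(\mathcal E-\|AX\|_B^2\bigr).$$
This proves (6) when $\mathcal E>0$, and the case $\mathcal E=0$ is immediate. ∎

### A.4 Proof of Theorem 2(a)

Write (1) as
$$X_{k+1}=A_kX_k-\alpha H_k+e_k,\qquad H_k=(\nabla f(x_k^i))_i .$$
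Let $\mathbb E_k$ condition on everything before the samples of step $k$. Then $\mathbb E_ke_k=0$ and $\mathbb E_k\|e_k\|^2\le\nu:=N\alpha^2\sigma^2$. Put $\mathcal E_k=\mathcal E(X_k)$, $B_k=I-A_k$, and $\vartheta=1-1/(4\Gamma)$.

**Disagreement.** Since $\nabla f(Px)=P\nabla f(x)$, (5) gives $\|H_k\|_{B_k}\le L\sqrt{\mathcal E_k}$. With (6), this implies $\|A_kX_k-\alpha H_k\|_{B_k}\le\vartheta\sqrt{\mathcal E_k}$. Applying (5) again,
$$\sqrt{\mathcal E_{k+1}}\le\vartheta\sqrt{\mathcal E_k}+\sqrt2\,\|e_k\|,\qquad \mathbb E_k\mathcal E_{k+1}\le\vartheta\mathcal E_k+2\nu .\tag{7}$$
As $\mathcal E_1=0$, it follows that
$$\mathbb E_k\mathcal E_{k+t}\le\vartheta^t\mathcal E_k+8\Gamma\nu,\qquad \mathbb E\mathcal E_k\le8\Gamma\nu .\tag{8}$$

**Descent.** Let $S(X)=\sum_if(x^i)$ and $Y=A_kX_k$. Apply the lower smoothness inequality at $y^i$ to each $P_k^{ij}x_k^j$, and average over $j$. The linear terms cancel, leaving
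$$f(y^i)\le\sum_j\pi_{ij}f(x_k^j)+\frac L2\sum_j\pi_{ij}\|P_k^{ij}x_k^j-y^i\|^2 .$$
The last sum cannot decrease if the mean $y^i$ is replaced by $x_k^i$. Hence $S(Y)\le S(X_k)+L\mathcal E_k$.

Also $\|\nabla S(Y)-H_k\|^2\le L^2\|B_kX_k\|^2\le2L^2\mathcal E_k$, so
$$\langle\nabla S(Y),H_k\rangle\ge\tfrac34\|H_k\|^2-2L^2\mathcal E_k .$$
Smoothness and $\alpha L\le1/2$ now give
$$\mathbb E_kS(X_{k+1})\le S(X_k)-\frac\alpha2\|H_k\|^2+2L\mathcal E_k+\frac{L\nu}2 .$$
Summing over $k$,
$$G_K\le\frac{2\Delta}{\alpha K}+\alpha L\sigma^2+\frac{4L}{\alpha NK}\sum_{k=1}^K\mathbb E\mathcal E_k .\tag{9}$$
Substituting (8) proves part (a). ∎

### A.5 Proof of Theorem 2(b)

We must save a factor $N$ on the ring. We first show that one large noise term is amplified by at most $CNm^2$. We then find time windows in which the other terms contribute little.

Assume $\alpha L\le1/(4\Gamma)$. Let $C_*$ denote constants depending only on $N$ and $m$. Consider a window of $T$ steps, reindexed $0,\dots,T-1$, and put
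$$J=\max_{t,i}\|e_t^i\|,\qquad W=\sum_{t,i}\|e_t^i\|^2-J^2,\qquad \ell^2=T\nu .$$

**Lemma 3.** *On every sample path, $\sum_{t<T}\mathcal E_t\le CNm^2J^2+C_*(\mathcal E_0+W)$.*

*Proof.* By (7) and Young's convolution inequality,
$$\sum_{t=t_0}^{t_1}\mathcal E_t\le8\Gamma\mathcal E_{t_0}+64\Gamma^2\sum_{t_0\le t<t_1}\|e_t\|^2 .\tag{10}$$
Let $J$ be attained at step $s$. Then $\sum_{t\le s}\mathcal E_t\le C_*(\mathcal E_0+W)$.

Let $d_t(i)=d(x_t^i,x_t^{i+1})$, so that $\|d_t\|^2=3\mathcal E_t$. Align the models along the walk $i-1,i,i+1,i+2$ by composing the matchings. The merged models of $i$ and $i+1$ then differ by one third of the difference between the two ends. Hence, entrywise,
$$d_{t+1}\le Qd_t+n_t,\qquad Q=\Pi+\alpha LI,\qquad n_t(i)=\|e_t^i\|+\|e_t^{i+1}\| .$$

We have $\|Q^r\|\le2$ for $r\le N^2+1$. The Fourier eigenvalues of $\Pi$ have modulus at most $1-\frac23\sin^2(\pi j/N)$. So for $0\le r\le N^2$, each column of $Q^r$ has squared norm at most
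$$\frac CN\sum_{|j|\le N/2}e^{-rj^2/N^2}\le\frac C{\sqrt{r+1}} .$$
Iterate the entrywise inequality from step $s$, and separate the contribution of $J$ to $n_s$. For times within the window, this gives
$$\mathcal E_{s+1+r}\le\frac{CJ^2}{\sqrt{r+1}}+C_*(\mathcal E_0+W)\qquad(0\le r\le N^2).$$
The $J^2$ terms sum to at most $CNJ^2$. For any later times, apply (10) from $t_0=s+1+N^2$. Its $J^2$ term is at most $8\Gamma\cdot CJ^2/N=CNm^2J^2$. ∎

Let $\Lambda\ge Nm$. Call a state *$\ell$-separated* if no two of its $Nm$ neurons are at a distance in $(\ell/\Lambda,\Lambda\ell]$.

**Lemma 4.** *Suppose the window starts at an $\ell$-separated state. Put $D=T\alpha^2\sum_{t<T}\mathbb E_0\|H_t\|^2$. Then*
$$\mathbb E_0\sum_{t<T}\mathcal E_t\le CNm^2\ell^2+C_*\bigl(\mathcal E_0+D+\ell^2/\Lambda\bigr),$$
*where $C_*$ does not depend on $T$ or $\Lambda$.*

*Proof.* Being within distance $\ell/\Lambda$ at time $0$ is an equivalence relation on the neuron indices $(i,a)$. Form $Z$ from $X_0$ by replacing each neuron with a fixed member of its class, and each $u^i$ with the network mean. Then $\|X_0-Z\|^2\le\ell^2+C_*\mathcal E_0$.

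Let $\theta$ be the first time a matching pairs indices from different classes, and put $Y_t=X_{t\wedge\theta}-Z$. For $t<\theta$, we have $A_tZ=Z$. Since $B_t\preceq\frac43I$, this gives $\|A_tY_t\|^2\le\|Y_t\|^2-\frac23\mathcal E_t$. Hence, for $t<\theta$,
$$\mathbb E_t\|Y_{t+1}\|^2\le(1+1/T)\|Y_t\|^2-\tfrac23\mathcal E_t+2T\alpha^2\|H_t\|^2+\nu .$$
Iterating,
$$\mathbb E_0\|Y_T\|^2+\tfrac23\,\mathbb E_0\sum_{t<\theta\wedge T}\mathcal E_t\le U:=C\ell^2+C_*(\mathcal E_0+D),\tag{11}$$
where we take both constants to be at least $1$.

On the event $\theta<T$, the offending pair gives $\Lambda\ell\le2\|Y_\theta\|+\sqrt{3\mathcal E_\theta}$. If $\theta\ge1$, then $B_0Z=0$, so (5) gives $\mathcal E_\theta\le\frac43\|Y_\theta\|^2$. If $\theta=0$, then $\mathcal E_\theta=\mathcal E_0$. By Markov's inequality,
$$\mathbb P_0(\theta<T)\le CU/(\Lambda\ell)^2 .$$

List the $NT$ numbers $\|e_t^i\|^2$ in time order as $a_1,a_2,\dots$. Each has conditional mean at most $\alpha^2\sigma^2$ given the earlier ones. Moreover,
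$$W^2\le W\sum_ra_r\le\sum_{r\ne r'}a_ra_{r'} .$$
Thus $\mathbb E_0J^2\le\ell^2$ and $\mathbb E_0W^2\le\ell^4$, with no fourth-moment assumption. By Cauchy–Schwarz,
$$\mathbb E_0[W\mathbf 1_{\theta<T}]\le C\ell\sqrt U/\Lambda\le CU/\Lambda .$$
To finish, use (11) on the event $\theta\ge T$ and Lemma 3 on the event $\theta<T$. ∎

**Averaging over window lengths.** Let $\Lambda$ be an integer, let $n=\Gamma^2$, and set $T_s=\Lambda^{4s}$ and $\ell_s^2=T_s\nu$ for $1\le s\le n$. The intervals $(\ell_s/\Lambda,\Lambda\ell_s]$ are disjoint, and there are fewer than $\Gamma$ pairs of neurons. So every state is $\ell_s$-separated for all but at most a fraction $1/\Gamma$ of the indices $s$.

Start the windows at step $k$. Apply Lemma 4 for the separated indices and (8) for the others. Taking expectations,
$$\frac1n\sum_{s=1}^n\frac1{T_s}\sum_{t<T_s}\mathbb E\mathcal E_{k+t}\le CNm^2\nu+\frac{C_*}\Lambda\bigl(\nu+\mathbb E\mathcal E_k\bigr)+C_*\alpha^2\sum_{t<T_n}\mathbb E\|H_{k+t}\|^2 .$$
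By (8), we can fix $\Lambda=\Lambda(N,m)$ so that the middle term is at most $\nu$.

Sum over $1\le k\le K-T_n$. Every $\mathbb E\mathcal E_j$ with $T_n\le j\le K-T_n$ receives total weight $1$ on the left. Bound the at most $2T_n$ remaining terms by (8). For $K\ge\Gamma T_n$, we obtain
$$\sum_{k=1}^K\mathbb E\mathcal E_k\le CNm^2\nu K+C_*T_n\alpha^2NK\,G_K .$$
Substituting into (9),
$$G_K\le\frac{2\Delta}{\alpha K}+CNm^2\alpha L\sigma^2+4C_*T_n\alpha L\,G_K .$$
Part (a) shows that $G_K$ is finite. When also $\alpha L\le1/(8C_*T_n)$, the last term is at most $G_K/2$, which proves part (b). ∎

### A.6 Proof of Corollary 1

Let $\varepsilon=m\sigma\sqrt{NL\Delta/K}$ and $\alpha_*=\Delta/(\varepsilon K)$, so that $Nm^2\alpha_*L\sigma^2=\varepsilon$. As $K\to\infty$, we have $\alpha_*\to0$ and $\alpha_*K\to\infty$. The upper bound follows by taking $\alpha=\alpha_*$ in Theorem 2(a) for the complete graph and in Theorem 2(b) for the ring.

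For $\alpha\ge\alpha_*$ and large $K$, Theorem 1 applies to each local model and gives $G_K\ge c\varepsilon$.

For $\alpha<\alpha_*$, take the noiseless objective $f=\mu'u^2/2$, with $\mu'=\min\{L,1/(2\alpha K)\}$ and $u_1=\sqrt{2\Delta/\mu'}$. Then $u_k=(1-\alpha\mu')^{k-1}u_1\ge u_1/2$ for $k\le K$. Therefore
$$G_K\ge\mu'\Delta/2\ge\min\{L\Delta/2,\ \varepsilon/4\},$$
which equals $\varepsilon/4$ for large $K$. ∎
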